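# Conditions for Equivalence of Gaussian Regression and White Noise under Unbounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed design regression with independent normal errors of known variance is compared with white noise in a sense stronger than Le Cam's. Every risk function in either problem, under every nonnegative loss, must be matched or bettered in the other up to a factor which tends to one uniformly. A sufficient condition is given for arbitrary parameter sets and designs. It is also necessary for unit balls of $K$-convex spaces of continuous functions. For Hölder and Sobolev balls of smoothness $s>d/2$ on $[0,1]^d$, with noise levels bounded above and below, the logarithm of the best factor has the exact order of $n$ times the worst-case quadrature error of the design. With constant noise levels, suitable designs exist if and only if $s>d$. The randomizations are shown to exist but are not explicit.

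*Key words and phrases.* Comparison of experiments, unbounded loss, relative error, Gaussian width, quadrature.

**Introduction.** This paper gives conditions under which fixed design Gaussian regression and white noise have asymptotically the same risks *in ratio*, for all nonnegative loss functions at once. Theorem 4.1 of Brown and Low (1996) provides, for each procedure in one problem, a procedure in the other whose risk satisfies
$$R'(f)\le R(f)+o(1)\cdot\sup(\text{loss}).$$
The conclusion sought here is
$$R'(f)\le (1+o(1))\,R(f),$$
where the $o(1)$ term does not depend on the loss, the procedure or $f$. The second statement implies the first. It also covers several situations about which the first says nothing:

1. Estimation under untruncated losses, such as normalized squared error or exponential loss.
2. Tests and confidence sets whose error probabilities tend to zero, at any speed. The constant in front of an exponentially small error is preserved along with the exponent.
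3. Adaptation and superefficiency problems, in which the normalization of the risk varies without bound over the parameter set.

The stronger conclusion needs a stronger hypothesis. For Hölder and Sobolev balls of smoothness $s>d/2$, with known noise levels bounded above and below, we determine that hypothesis exactly. The design, used as a quadrature rule, must have worst-case error $o(1/n)$. On the unit interval with constant noise level, the points $(i-\frac12)/n$ qualify when $s>1$, and no points qualify when $s\le1$. The points $i/(n+1)$ of Brown and Low miss by a bounded factor when $s\ge 1$. For those points and Hölder balls we also show how the threshold moves from $1/2$ to $1$ as smaller and smaller risks are taken into account.

The theorem of Brown and Low has been extended in many ways. Brown and Zhang (1998) studied its failure at smoothness $1/2$, and Rohde (2004) improved its rate. Random and multivariate designs were treated by Brown, Cai, Low and Zhang (2002) and Reiß (2008), non-Gaussian observations by Grama and Nussbaum (1998), and unknown variances by Carter (2007). See also Jirak, Meister and Rohde (2026) for additive models, and Kroll (2025), who uses exact cubature on spheres as a sufficient condition. All of these results concern Le Cam's distance, and hence bounded losses.

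The work closest in aim is that of Cai and Zhou (2009). They reduce robust regression to Gaussian regression for unbounded losses of controlled growth. We know of no earlier comparison of regression and white noise which leaves the loss unrestricted. Multiplicative comparison of probabilities is itself familiar from differential privacy [Dwork, McSherry, Nissim and Smith (2006)], and Kim and Obara (2024) study a different multiplicative relaxation of Blackwell's order.

Part 1 describes the two models and the notion of equivalence. Part 2 treats general parameter sets, then smoothness classes, and finally the range between bounded and unbounded losses.

## Part 1. Background.

**1. Nonparametric regression.** Let $I=[0,1]^d$ and let $\Theta$ be a set of bounded measurable functions on $I$. The points $x_1,\dots,x_n\in I$ and the numbers $\sigma_1,\dots,\sigma_n>0$ are known and may depend on $n$. One observes
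$$Y_i=f(x_i)+\sigma_i\varepsilon_i,\qquad \varepsilon_i\ \text{i.i.d. }N(0,1),\quad f\in\Theta. \tag{1.1}$$
The law of the observations is denoted by $P_f$.

EXAMPLE 1.1. Write $s=k+\gamma$ with $k$ an integer and $0<\gamma\le1$. Let $\|f\|$ be the sum of the supremum norms of the derivatives of order at most $k$ and the $\gamma$-Hölder seminorms of those of order $k$. The Hölder ball is $\Theta=\{f:\|f\|\le L\}$.

EXAMPLE 1.2. The Sobolev ball is $\Theta=\{f:\|f\|\le L\}$, where $\|\cdot\|$ is now the norm of the $L_2$-Sobolev space $H^s(I)$.

In both examples we always assume $s>d/2$. The space then consists of continuous functions, contains the constants, and satisfies
$$\|fg\|\le C\|f\|\,\|g\|. \tag{1.2}$$

**2. White noise.** Let $w$ be a known positive integrable function on $I$. One observes
$$dZ(t)=f(t)\,dt+(nw(t))^{-1/2}\,d\xi(t),\qquad f\in\Theta, \tag{2.1}$$
where $\xi$ is standard Gaussian white noise. Its law is denoted by $Q_f$. In Brown and Low (1996), $w=h/\sigma^2$, where $h$ is the design density.

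Define linear maps into $\mathbb R^n$ and $L_2(I)$ by
$$Af=(f(x_i)/\sigma_i)_{i\le n},\qquad Bf=\sqrt{nw}\,f.$$
Hilbert space norms are written $|\cdot|$, and $\xi$ denotes a standard normal vector or isonormal process on whichever space is in use. Under $P_0$,
$$dP_f/dP_0=\exp\{\langle Af,\xi\rangle-|Af|^2/2\}. \tag{2.2}$$
Consequently the Hellinger affinity is
$$\int\sqrt{dP_f\,dP_g}=\exp\{-|A(f-g)|^2/8\}. \tag{2.3}$$
The same formulas hold for $Q_f$ with $B$ in place of $A$.

**3. Equivalence in ratio.** Let $\Lambda_n$ be the infimum of those $\lambda\ge0$ for which there are Markov kernels $T$ and $T'$, not depending on $f$, with
$$P_fT\le e^\lambda Q_f\quad\text{and}\quad Q_fT'\le e^\lambda P_f\qquad\text{for all }f\in\Theta. \tag{3.1}$$
These are inequalities between measures. We call the two problems *asymptotically equivalent in ratio* if $\Lambda_n\to0$.

Suppose (3.1) holds, and apply a white noise procedure to the output of $T$. Under any nonnegative loss, the resulting risk is at most $e^\lambda$ times the original risk, at every $f$. The same is true in the other direction. Also, $P_fT$ and $Q_f$ differ by at most $1-e^{-\lambda}$ on every event. Thus $\Lambda_n\to0$ implies equivalence in Le Cam's sense.

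The next lemma shows that comparison of risks in ratio implies (3.1), and that the infimum is attained when it is finite. It is the multiplicative form of the randomization criterion of Le Cam (1964), with the same kind of proof. The roles of $P$ and $Q$ may be interchanged.

LEMMA 3.1. *There is a Markov kernel $T$ with $P_fT\le e^\lambda Q_f$ for all $f\in\Theta$ if and only if*
$$\int\min_u\sum_{j=1}^k c_{uj}\,dP_{f_j}\le e^\lambda\int\min_u\sum_{j=1}^k c_{uj}\,dQ_{f_j} \tag{3.2}$$
*for all $f_1,\dots,f_k\in\Theta$ and all finite arrays $c_{uj}\ge0$.*

PROOF. The integrals in (3.2) are Bayes risks for a problem with actions $u$. This proves necessity.

For sufficiency, identify the sample space of $Q$ with $[0,1]$ by a Borel isomorphism. The Markov kernels into $[0,1]$, modulo $P_0$-null sets, form a convex weak* compact subset of the dual of $L_1(P_0;C[0,1])$. We need a kernel satisfying the closed conditions
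$$P_fT\phi\le e^\lambda Q_f\phi,\qquad f\in\Theta,\quad 0\le\phi\in C[0,1].$$
By compactness it suffices to satisfy finitely many of them, say those for $(f_j,\phi_j)$, $j\le k$.

If this is impossible, separation in $\mathbb R^k$ gives a probability vector $(\pi_j)$ and $\epsilon>0$ such that
$$\sum_j\pi_jP_{f_j}T\phi_j> e^\lambda\Big(\sum_j\pi_jQ_{f_j}\phi_j+\epsilon\Big)\qquad\text{for all }T. \tag{3.3}$$
Choose a finite set of points $u\in[0,1]$ such that every $z$ has some $u$ with $\phi_j(u)\le\phi_j(z)+\epsilon$ for all $j$. Put $c_{uj}=\pi_j\phi_j(u)$. The right side of (3.2) is then at most the right side of (3.3). The left side of (3.2) equals the left side of (3.3) when $T$ is the Bayes rule. This is a contradiction. □

We also need a distance between Gaussian processes. For any maps $A$ and $B$ from $\Theta$ into Hilbert spaces, put
$$W(A,B)=\sup_{\Theta_0}\ \inf\ E\max_{f\in\Theta_0}(X_f-X'_f). \tag{3.4}$$
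The supremum is over finite subsets of $\Theta$. The infimum is over centered, jointly Gaussian $(X,X')$ such that $X$ has covariances $\langle Af,Ag\rangle$ and $X'$ has covariances $\langle Bf,Bg\rangle$.

The function $W$ is symmetric. It satisfies the triangle inequality, since two couplings can be joined conditionally independently given their common vector. Write $\omega(R)=W(R,0)$ for the Gaussian width of $R\Theta$. It is subadditive, and $\omega(SR)\le\|S\|_{\rm op}\,\omega(R)$ for a bounded operator $S$. If $A$ and $B$ map into the same space, then $W(A,B)\le\omega(A-B)$.

LEMMA 3.2. *Let $A,B,R_1,R_2$ be linear maps from a linear space containing $\Theta$ into Hilbert spaces. Suppose that on this space*
$$|Af|^2-|Bf|^2=2\langle R_1f,Af\rangle+2\langle R_2f,Bf\rangle.$$
*Then $W(A,B)\le2\omega(R_1)+2\omega(R_2)$.*

PROOF. By hypothesis the vectors $(Af-R_1f,\ R_2f)$ and $(Bf+R_2f,\ R_1f)$ have the same length for every $f$. By polarization these two maps define Gaussian processes with the same law. The first is within $\omega(R_1)+\omega(R_2)$ of $(A,0)$, and the second is within the same distance of $(B,0)$. □

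## Part 2. Equivalence results.

**4. General parameter sets.** Return to the maps $A$ and $B$ of Section 2. Define
$$\nu(g)=\sum_{i=1}^n\frac{g(x_i)}{\sigma_i^2}-n\int_I g\,w, \tag{4.1}$$
so that $|Af|^2-|Bf|^2=\nu(f^2)$. The two conditions to be considered are
$$\eta_n=\sup_{f,g\in\Theta}\big|\nu\big((f-g)^2\big)\big|\to0 \tag{4.2}$$
and
$$W_n=W(A,B)\to0. \tag{4.3}$$

REMARK 4.1. Let $d=1$ and $\sigma_i=w=1$. Let $\bar f$ equal $f(x_i)$ on $((i-1)/n,i/n]$. The map $f\mapsto\sqrt n\bar f$ has the same inner products as $A$. Therefore
$$W_n\le E\sup_{f\in\Theta}\sqrt n\int(f-\bar f)\,d\xi,$$
with the supremum understood as in (3.4). Condition (4.5) of Brown and Low says that the variances of these random variables tend to zero uniformly. For (4.3) it is enough that their expected supremum tend to zero.

THEOREM 4.1. *For the models* (1.1) *and* (2.1), *with any parameter set, any design and any $n$,*
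$$\tfrac18\eta_n\le\Lambda_n\le W_n+\tfrac34\eta_n. \tag{4.4}$$
*In particular,* (4.2) *and* (4.3) *imply asymptotic equivalence in ratio.*

The proof uses the variational formula of Boué and Dupuis (1998) with the optimal drift of Föllmer (1985). The device of carrying an optimal drift from one Gaussian integral to another goes back to Borell (2000). Eldan (2018) also exploits the fact that this drift stays in the convex hull of a set of gradients.

PROOF. A Markov kernel cannot decrease the Hellinger affinity. Hence (3.1) and (2.3) give
$$\exp\{-|A(f-g)|^2/8\}\le e^\lambda\exp\{-|B(f-g)|^2/8\},$$
and the same with $A$ and $B$ interchanged. This is the lower bound.

For the upper bound we verify (3.2). We may assume that no row of $(c_{uj})$ vanishes, since otherwise both sides are zero. Put
$$\Psi(z)=\log\min_u\sum_jc_{uj}e^{z_j},\qquad z\in\mathbb R^k.$$
This function is nondecreasing in each coordinate. Adding a constant to all coordinates adds that constant to $\Psi$. It follows that
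$$\Psi(z)-\Psi(z')\le\max_j(z_j-z'_j). \tag{4.5}$$

Take any coupling allowed in (3.4) for $\{f_1,\dots,f_k\}$. Represent it as $X_{f_j}=\langle a_j,\xi\rangle$ and $X'_{f_j}=\langle b_j,\xi\rangle$, with $a_j,b_j\in\mathbb R^m$. Set
$$F(y)=\Psi\big((\langle a_j,y\rangle-|a_j|^2/2)_j\big),\qquad F'(y)=\Psi\big((\langle b_j,y\rangle-|b_j|^2/2)_j\big).$$
By (2.2), the two integrals in (3.2) are $Ee^{F(\xi)}$ and $Ee^{F'(\xi)}$.

The function $F$ is Lipschitz. Almost everywhere $\nabla F(y)=\sum_j\pi_j(y)a_j$, where $\pi(y)$ is the probability vector proportional to the terms of a minimizing row. Let
$$h(t,y)=E\exp F(y+\sqrt{1-t}\,\xi).$$
Differentiation under the expectation shows that, for $t<1$,
$$\nabla\log h(t,y)=\sum_j\pi_j(t,y)a_j.$$
Here $\pi(t,y)$ is a weighted average of values of $\pi(\cdot)$, so it is again a probability vector.

Let $(y_t)_{t\le 1}$ be standard Brownian motion in $\mathbb R^m$. Define the bounded adapted processes
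$$\bar a_t=\sum_j\pi_j(t,y_t)a_j,\qquad \bar b_t=\sum_j\pi_j(t,y_t)b_j.$$
Itô's formula for the martingale $h(t,y_t)$ gives
$$\frac{e^{F(y_1)}}{Ee^{F(\xi)}}=\exp\Big\{\int_0^1\langle\bar a_t,dy_t\rangle-\frac12\int_0^1|\bar a_t|^2dt\Big\}. \tag{4.6}$$
Let $\tilde E$ denote expectation under the measure with density (4.6). By Girsanov's theorem, $\beta_t=y_t-\int_0^t\bar a_r\,dr$ is a Brownian motion under this measure. Taking logarithms and expectations in (4.6) yields
$$\begin{aligned}\log Ee^{F(\xi)}&=\tilde E\Big[F\Big(\beta_1+\int_0^1\bar a_t\,dt\Big)-\frac12\int_0^1|\bar a_t|^2dt\Big]\\&=\tilde E\,\Psi\Big(\Big(\langle a_j,\beta_1\rangle-\frac12\int_0^1|a_j-\bar a_t|^2dt\Big)_j\Big).\end{aligned} \tag{4.7}$$
The second line follows by moving the integral inside $\Psi$ and completing the square.

Another application of Girsanov's theorem gives
$$Ee^{F'(\xi)}=\tilde E\exp\Big\{F'\Big(\beta_1+\int_0^1\bar b_t\,dt\Big)-\int_0^1\langle\bar b_t,d\beta_t\rangle-\frac12\int_0^1|\bar b_t|^2dt\Big\}.$$
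By Jensen's inequality and the same algebra,
$$\log Ee^{F'(\xi)}\ge\tilde E\,\Psi\Big(\Big(\langle b_j,\beta_1\rangle-\frac12\int_0^1|b_j-\bar b_t|^2dt\Big)_j\Big). \tag{4.8}$$

For any probability vector $\pi$,
$$\Big|a_j-\sum_i\pi_ia_i\Big|^2=\sum_i\pi_i|a_j-a_i|^2-\frac12\sum_{i,l}\pi_i\pi_l|a_i-a_l|^2,$$
and likewise for the $b_j$. Hence $|b_j-\bar b_t|^2-|a_j-\bar a_t|^2\le\frac32\eta_n$. Subtracting (4.8) from (4.7) and using (4.5), we obtain
$$\log Ee^{F(\xi)}-\log Ee^{F'(\xi)}\le E\max_j\langle a_j-b_j,\xi\rangle+\tfrac34\eta_n.$$
Take the infimum over couplings and apply Lemma 3.1. The other direction is symmetric. □

COROLLARY 4.1. *Assume* (4.2) *and* (4.3). *For each $n$ choose any action space and any nonnegative measurable loss. Let $R_n$ and $R_n'$ be the minimax risks in the two problems, or their Bayes risks for a common prior. If $0<R_n<\infty$, then $R'_n/R_n\to1$, uniformly over all these choices.*

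PROOF. By (3.1), $e^{-\Lambda_n}R_n\le R_n'\le e^{\Lambda_n}R_n$. □

TECHNICAL NOTE. The kernels in Theorem 4.1 come from a compactness argument, and we do not have a formula for them. The explicit kernel of Brown and Low cannot be used unchanged. It produces white noise with drift $\bar f$, whose likelihood ratio with respect to $Q_f$ is unbounded unless $\bar f=f$ almost everywhere.

Theorem 4.1 shows that (4.2) is always necessary. We now show that (4.3) is necessary for a large family of balls.

For a normed space $\mathcal E$, let $K(\mathcal E)$ be the smallest $K$ such that
$$E\Big\|\sum_{i=1}^m\xi_i\,E[\xi_iF(\xi)]\Big\|^2\le K^2\,E\|F(\xi)\|^2 \tag{4.9}$$
for all $m$ and all square integrable $F$ with values in a finite-dimensional subspace of $\mathcal E$. The space is *$K$-convex* if $K(\mathcal E)<\infty$. By Pisier (1982), this holds exactly when $\mathcal E$ has type greater than one. Hilbert spaces have $K=1$. The Sobolev spaces $W^{s,p}$ and the Besov spaces $B^s_{p,q}$ are $K$-convex for $1<p,q<\infty$.

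Two facts about a centered Gaussian vector $X$ in $\mathbb R^k$ will be used. For any norm,
$$\Pr(\|X\|>1)\le4\exp\{-1/(8E\|X\|^2)\} \tag{4.10}$$
[Ledoux and Talagrand (1991), Section 3.1]. If $\varphi$ is convex and even and $D$ is closed, convex and symmetric, then
$$E\big[e^{-\varphi(X)}1_D(X)\big]\ge\Pr(X\in D)\,Ee^{-\varphi(X)}. \tag{4.11}$$
This is the Gaussian correlation inequality of Royen (2014), integrated over the level sets of $\varphi$.

THEOREM 4.2. *Let $\Theta$ be the closed unit ball of a normed space $\mathcal E$ of continuous functions on $I$, with $K=K(\mathcal E)<\infty$. For any design,*
$$W_n\le120\,K\Lambda_n\sqrt{\log(8+4/\Lambda_n)}, \tag{4.12}$$
*where the right side is read as zero if $\Lambda_n=0$. Hence, for such a ball, asymptotic equivalence in ratio holds if and only if* (4.2) *and* (4.3) *hold.*

PROOF. Write $\Lambda=\Lambda_n$, which we may suppose finite. By (3.4), it suffices to prove the bound on each finite-dimensional subspace $\mathcal E_0$. On $\mathcal E_0$ the form $|Af|^2+|Bf|^2$ is positive definite. Identify $\mathcal E_0$ with $\mathbb R^k$ so that
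$$|Af|^2=f^\top Gf,\qquad|Bf|^2=f^\top Hf,\qquad G+H=\mathrm{Id}.$$
The norm of $\mathcal E$ is still written $\|\cdot\|$. Applying the lower bound in (4.4) to pairs $f,-f$ gives
$$|f^\top(G-H)f|\le2\Lambda\|f\|^2. \tag{4.13}$$
If $\Lambda=0$, then $G=H$ and there is nothing to prove. Otherwise put $\epsilon=\min(\Lambda,1/2)$, and define $\tau\in(0,1)$ by $4\exp\{-1/(8\tau^2)\}=\epsilon$.

We first show that
$$|\operatorname{tr}M(G-H)|\le10\Lambda\quad\text{whenever }M\succeq0\text{ and }E\|M\xi\|^2\le\tau^2. \tag{4.14}$$
Given such a matrix $M$, let
$$\varphi(x)=\sup\{z^\top Mx-\tfrac12z^\top Mz:\ \|Mz\|\le1\}.$$
This function is convex and even. It satisfies $\varphi(x)\le\frac12x^\top Mx$, with equality on $D=\{x:\|Mx\|\le1\}$. By symmetry,
$$e^{-\varphi(x)}=\inf_f\exp\{f^\top x+\tfrac12f^\top M^+f\},$$
where $f$ ranges over the elements of $\Theta$ in the range of $M$, and $M^+$ is the pseudoinverse.

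Write $X_\Sigma$ for an $N(0,\Sigma)$ vector. Apply (3.2) with a diagonal array having entries $\exp\{\frac12f_j^\top(M^++G)f_j\}$, and let the $f_j$ exhaust a countable dense set of the above $f$. By (2.2), (4.13) and dominated convergence, $Ee^{-\varphi(X_G)}\le e^{2\Lambda}Ee^{-\varphi(X_H)}$. The reverse comparison is obtained in the same way. Thus
$$\big|\log Ee^{-\varphi(X_G)}-\log Ee^{-\varphi(X_H)}\big|\le2\Lambda. \tag{4.15}$$

If $0\preceq\Sigma\preceq\mathrm{Id}$, then $\xi$ is distributed as $X_\Sigma$ plus an independent centered vector. Jensen's inequality gives
$$E\|MX_\Sigma\|^2\le\tau^2. \tag{4.16}$$
Hence $\Pr(X_\Sigma\notin D)\le\epsilon$ by (4.10), and (4.11) yields
$$(1-\epsilon)Ee^{-\varphi(X_\Sigma)}\le Ee^{-X_\Sigma^\top MX_\Sigma/2}=\det(\mathrm{Id}+M\Sigma)^{-1/2}\le Ee^{-\varphi(X_\Sigma)}.$$
Together with (4.15), this shows that
$$|\log\det(\mathrm{Id}+MG)-\log\det(\mathrm{Id}+MH)|\le4\Lambda+4\epsilon\le8\Lambda. \tag{4.17}$$

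Let $\Sigma_t=H+t(G-H)$ and
$$\Gamma_t=\Sigma_t^{1/2}\big(\mathrm{Id}+\Sigma_t^{1/2}M\Sigma_t^{1/2}\big)^{-1}\Sigma_t^{1/2}.$$
Then $0\preceq\Gamma_t\preceq\mathrm{Id}$ and $(\mathrm{Id}+M\Sigma_t)^{-1}M=M-M\Gamma_tM$. Therefore
$$\frac d{dt}\log\det(\mathrm{Id}+M\Sigma_t)=\operatorname{tr}M(G-H)-E\big[(MX_{\Gamma_t})^\top(G-H)MX_{\Gamma_t}\big].$$
By (4.13) and (4.16), the last term is at most $2\Lambda$ in absolute value. Integrating over $[0,1]$ and using (4.17) proves (4.14).

The rest is a trace duality argument of the kind used by Figiel and Tomczak-Jaegermann (1979). On $k\times k$ matrices consider the norm $\ell(R)=(E\|R^\top\xi\|_*^2)^{1/2}$, where $\|\cdot\|_*$ is the dual norm of $\mathcal E_0$. On $\Theta\cap\mathcal E_0$ we have $\omega(R)\le\ell(R)$.

Apply the Hahn–Banach theorem to the quotient by the antisymmetric matrices. It gives a symmetric $V$ such that $\operatorname{tr}VR\le\ell(R)$ for every $R$, and
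$$\tfrac12\operatorname{tr}V(G-H)=\min\{\ell(R):R+R^\top=G-H\}. \tag{4.18}$$
The projection in (4.9) is self-adjoint, so (4.9) also holds for $\|\cdot\|_*$. Suppose $E\|F(\xi)\|_*^2\le1$, and let $R^\top\xi$ be the projection of $F$. Then
$$E\langle V\xi,F(\xi)\rangle=\operatorname{tr}VR\le\ell(R)\le K.$$
Taking the supremum over $F$ gives $E\|V\xi\|^2\le K^2$.

By Jensen's inequality, the positive and negative parts $V_+$ and $V_-$ satisfy the same bound. Thus (4.14) applies to $\tau V_\pm/K$. By (4.18), there is an $R$ with $R+R^\top=G-H$ and $\omega(R)\le10K\Lambda/\tau$. For this $R$,
$$|Af|^2-|Bf|^2=2(Rf)^\top f=2\langle ARf,Af\rangle+2\langle BRf,Bf\rangle.$$
Since $A$ and $B$ are contractions on $\mathbb R^k$, Lemma 3.2 bounds $W(A,B)$ on $\Theta\cap\mathcal E_0$ by $40K\Lambda/\tau$. Finally, $\tau^{-2}\le8\log(8+4/\Lambda)$, which gives (4.12). □

**5. Hölder and Sobolev balls.** In Examples 1.1 and 1.2 the two conditions reduce to one, and the order of $\Lambda_n$ can be found exactly. The argument does not use Theorem 4.2, which is not available for Hölder spaces. Assume
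$$C_0^{-1}\le\sigma_i\le C_0,\qquad C_0^{-1}\le w\le C_0. \tag{5.1}$$
Define
$$e_n=\sup_{\|g\|\le1}\Big|\sum_{i=1}^n\frac{g(x_i)}{\sigma_i^2}-n\int_Ig\,w\Big|. \tag{5.2}$$
Thus $e_n/n$ is the worst-case error of the design as a quadrature rule. In this section $c$ and $C$ are positive constants depending only on $s,d,L$ and $C_0$.

THEOREM 5.1. *Let $\Theta$ be a Hölder or Sobolev ball with $s>d/2$, and assume* (5.1). *For every $n$ and every design,*
$$c\,e_n\le\Lambda_n\le C\,e_n\qquad\text{and}\qquad e_n\ge c\,n^{1-s/d}. \tag{5.3}$$
*In particular, asymptotic equivalence in ratio holds if and only if $e_n\to0$.*

PROOF. We have $\eta_n=\sup\{|\nu(f^2)|:\|f\|\le2L\}$. By (1.2) and the identity $4g=(1+g)^2-(1-g)^2$, it follows that $ce_n\le\eta_n\le Ce_n$. In view of Theorem 4.1, it remains to prove the last inequality in (5.3) and the bound $W_n\le Ce_n$.

Put $p=\infty$ in the Hölder case and $p=2$ in the Sobolev case. Fix an integer $r>s$. Let $V_j$ be the space of tensor product splines of coordinate degree $r+1$ with simple knots on the grid of mesh $2^{-j}$. Let $\Pi_j$ be the $L_2$-projection onto $V_j$. Let $U_j$ be the space of $C^r$ functions which are polynomials of coordinate degree at most $2r+2$ on each grid cell. It contains $V_j$ and all products of two elements of $V_j$. We use the standard estimates
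$$\|f-\Pi_jf\|_p\le C2^{-js}\|f\|, \tag{5.4}$$
$$\|u\|\le C2^{js}\|u\|_p,\qquad\|u\|_\infty\le C2^{jd/2}\|u\|_2,\qquad u\in U_j. \tag{5.5}$$
Estimate (5.4) is Jackson's inequality for splines [Schumaker (2007)], combined for $p=\infty$ with the uniform boundedness of $\Pi_j$ in $L_\infty$ [de Boor (1976)]. Estimates (5.5) follow from equivalence of norms for polynomials on each cell, and interpolation. The second of them implies that any orthonormal basis $(\phi_l)$ of $V_j$ satisfies
$$\sum_l\phi_l(x)^2\le C2^{jd},\qquad x\in I. \tag{5.6}$$

Let $J$ be the smallest integer with $2^{Jd}\ge2(r+2)^dn$. The B-splines of $V_J$ form a nonnegative partition of unity. There are at least $2^{Jd}$ of them, each has integral at least $c2^{-Jd}$, and at most $(r+2)^d$ are nonzero at any point. Let $v$ be the sum of those which vanish at all design points. Then $0\le v\le1$ and $\int v\ge c$. Hence $|\nu(v)|\ge cn$, while $\|v\|\le C2^{Js}$ by (5.5). This proves $e_n\ge cn^{1-s/d}$, by the classical argument of Bakhvalov (1959).

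To bound $W_n$, put $\Pi_{-1}=0$ and $f_j=(\Pi_j-\Pi_{j-1})f$. For $f\in\Theta$,
$$\|f_j\|_2\le\|f_j\|_p\le C2^{-js},$$
and $\sum_jf_j$ converges uniformly to $f$ by (5.5). Let $S$ be either $A$ or $B$. By (5.1) and (5.6),
$$E\sup_{v\in V_j,\ \|v\|_2\le1}\langle Sv,\xi\rangle^2=\sum_l|S\phi_l|^2\le Cn2^{jd}.$$
Since $s>d/2$, it follows that
$$\omega(S-S\Pi_J)\le C\sqrt n\sum_{j>J}2^{-j(s-d/2)}\le Cn^{1-s/d}\le Ce_n. \tag{5.7}$$

For the levels up to $J$ we use the telescoping identity
$$(\Pi_Jf)^2=\sum_{j=0}^Jf_j\cdot(\Pi_j+\Pi_{j-1})f, \tag{5.8}$$
a simple form of the paraproduct decomposition of Bony (1981). The $j$th term belongs to $U_j$, and on that space $|\nu(u)|\le C2^{js}e_n\|u\|_p$ by (5.5). By the Hahn–Banach theorem, $\nu$ agrees on $U_j$ with a signed measure $\nu_j$ of the following size. If $p=\infty$, its total variation is at most $C2^{js}e_n$. If $p=2$, it has a density of $L_2$-norm at most $C2^{js}e_n$.

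Define a linear map $R$ into $V_J$ by
$$\langle Rf,g\rangle=n^{-1/2}\sum_{j=0}^J\int f_j\cdot(\Pi_j+\Pi_{j-1})g\;d\nu_j,\qquad g\in L_2(I).$$
By (5.8),
$$|A\Pi_Jf|^2-|B\Pi_Jf|^2=\langle Rf,\sqrt n\,\Pi_Jf\rangle=\langle w^{-1/2}Rf,\,B\Pi_Jf\rangle.$$
Lemma 3.2 and (5.1) therefore give $W(A\Pi_J,B\Pi_J)\le C\omega(R)$.

By (5.6), the random spline $\xi_j=(\Pi_j+\Pi_{j-1})\xi$ has variance at most $C2^{jd}$ at every point. Bound $\int f_j\xi_j\,d\nu_j$ by $\|f_j\|_\infty\int|\xi_j|\,d|\nu_j|$ if $p=\infty$, and by $\|f_j\|_2\,\|\xi_j\,d\nu_j/dx\|_2$ if $p=2$. In both cases
$$E\sup_{f\in\Theta}\int f_j\xi_j\,d\nu_j\le C\,2^{-js}\cdot2^{jd/2}\cdot2^{js}e_n.$$
Summation over $j\le J$ gives $\omega(R)\le Cn^{-1/2}2^{Jd/2}e_n\le Ce_n$. With (5.7) and the triangle inequality, this proves $W_n\le Ce_n$. □

Below, $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants for large $n$.

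COROLLARY 5.1. *Let $\Theta$ be a Hölder or Sobolev ball with $s>d/2$, and let $\sigma_i=w=1$.*

(a) *The infimum of $\Lambda_n$ over all $n$-point designs is $\asymp n^{1-s/d}$. Thus designs giving asymptotic equivalence in ratio exist if and only if $s>d$.*

(b) *If $d=1$ and $x_i=(i-\frac12)/n$, then $\Lambda_n\asymp n^{1-\min(s,2)}$.*

(c) *If $d=1$ and $x_i=i/(n+1)$, then $\Lambda_n\asymp n^{1-\min(s,1)}$.*

PROOF. We begin with a quadrature bound. Let $d/2<s'\le s$. Suppose $I$ is divided into boxes with sides of order $n^{-1/d}$, and each box of volume $m/n$ carries $m$ design points. Suppose also that averaging over these points gives the exact mean over the box of every polynomial of degree less than $s'$. Then
$$e_n\le Cn^{1-s'/d}. \tag{5.9}$$
Indeed, a box $b$ contributes to $\nu(g)$ at most a constant times the error of best uniform polynomial approximation to $g$ on $b$. In the Hölder case this error is at most $Cn^{-s'/d}\|g\|$. In the Sobolev case it is at most $Cn^{1/2-s'/d}$ times the $H^{s'}(b)$ seminorm of $g$ [Dupont and Scott (1980) and the Sobolev embedding]. The squares of these seminorms sum to at most $C\|g\|^2$. There are at most $n$ boxes, so (5.9) follows in both cases.

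For (a), Seymour and Zaslavsky (1984) provide an $m_0$ such that, for every $m\ge m_0$, some $m$ points of the cube have the required averaging property with $s'=s$. Affine maps carry these points to any box.

Assign the count $n$ to $I$. Whenever a box has count $m\ge2m_0$, cut its longest side in the proportion $\lfloor m/2\rfloor:\lceil m/2\rceil$ and give these counts to the two parts. The ratio of longest to shortest side never exceeds 3. For $n\ge m_0$ the final counts lie in $[m_0,2m_0)$. Thus (5.9) holds with $s'=s$, and (a) follows from (5.3).

For (b) and (c), use the intervals $[(i-1)/n,i/n]$ in (5.9), with $s'=\min(s,2)$ and $s'=\min(s,1)$ respectively. The lower bounds follow from (5.3) and from the values of $\nu$ at $g(t)=t^2$. These are $-1/(12n)$ in case (b) and $-n/(6(n+1))$ in case (c). □

REMARK 5.1. Let $d=1$. Suppose a distribution function $H$ on $[0,1]$ and a function $\sigma$ are twice continuously differentiable, with $h=H'>0$ and $\sigma>0$. Take
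$$x_i=H^{-1}\big((i-\tfrac12)/n\big),\qquad\sigma_i=\sigma(x_i),\qquad w=h/\sigma^2.$$
Then $\nu(g)/n$ is the error of the midpoint rule for $(g/\sigma^2)\circ H^{-1}$. The upper bound in (b) therefore persists, with a constant depending on $H$ and $\sigma$. For $s>1$, these design points give equivalence in ratio to the same white noise model that Brown and Low obtained.

**6. Between bounded and unbounded losses.** The thresholds $1/2$ and $1$ on the interval are the ends of a continuous scale. For $\delta\ge0$, define $\Lambda_n(\delta)$ as in Section 3, with (3.1) replaced by
$$P_fT(D)\le e^\lambda Q_f(D)+\delta\qquad\text{for all events }D\text{ and all }f\in\Theta,$$
and the corresponding inequality for $T'$. This gives
$$R'(f)\le e^\lambda R(f)+\delta\sup(\text{loss}).$$
Thus risks are compared in ratio as long as they are much larger than $\delta$ times the largest loss. Note that $\Lambda_n(0)=\Lambda_n$.

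THEOREM 6.1. *Let $d=1$, $\sigma_i=w=1$ and $x_i=i/(n+1)$. Let $\Theta$ be a Hölder ball with $1/2<s\le1$. Then, uniformly in $0\le\delta\le1/n$,*
$$\Lambda_n(\delta)\asymp n^{1/2-s}\sqrt{\min\{n,\log(1/\delta)\}}.$$
*In particular, for $0<\kappa<1$, we have $\Lambda_n(e^{-n^\kappa})\to0$ if and only if $s>(1+\kappa)/2$.*

PROOF. Corollary 5.1(c) gives $\Lambda_n(\delta)\le\Lambda_n\le Cn^{1-s}$.

For the other upper bound we use the construction of Brown and Low. By sufficiency, regression is exactly equivalent to white noise with the drift $\bar f$ of Remark 4.1. The log-likelihood ratio of either of $Q_f$ and $Q_{\bar f}$ to the other is distributed as $N(t^2/2,t^2)$ under the numerator, where
$$t=\sqrt n\,\|f-\bar f\|_2\le Ln^{1/2-s}.$$
For $\delta>0$ it exceeds $t^2/2+t\sqrt{2\log(1/\delta)}$ with probability at most $\delta$. Hence $\Lambda_n(\delta)\le Cn^{1/2-s}\sqrt{\log(1/\delta)}$.

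For the lower bound, put
$$\rho=\min(1,L/2)\sqrt{\min\{n,\log(1/\delta)\}},\qquad v(x)=\frac L4\min_i|x-x_i|^s.$$
The functions $0$ and $f=\rho/\sqrt n+v$ belong to $\Theta$. We have $|Af|=\rho$, while $\rho'=|Bf|$ satisfies
$$\rho'^2-\rho^2\ge2\rho\sqrt n\int v\ge c\rho\,n^{1/2-s}.$$

The likelihood ratio test between $0$ and $f$ in white noise has both error probabilities equal to $\Phi(-\rho'/2)$. In regression no test has average error below $\Phi(-\rho/2)$. So any $\lambda$ allowed in the definition of $\Lambda_n(\delta)$ satisfies
$$\Phi(-\rho/2)\le e^\lambda\Phi(-\rho'/2)+\delta.$$
Now $\Phi(-\rho/2)\ge ce^{-\rho^2/4}\ge c\delta^{1/4}$, and $\Phi(-x)e^{x^2/2}$ decreases in $x$. For large $n$ it follows that
$$\lambda\ge\frac{\rho'^2-\rho^2}8+\log(1-C\delta^{3/4})\ge c\rho\,n^{1/2-s}-Cn^{-3/4}.$$
The last term is negligible because $s\le1$ and $\rho$ is bounded below. □
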